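# Where the method of potentials ends: a dichotomy for network synthesis under scenarios and for vector flows with polyhedral or homogeneous costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Network synthesis under $l$ scenarios is a flow problem in which every arc carries a vector of $\mathbb R^l$. We classify all such problems whose closed convex arc costs are polyhedral or positively homogeneous and are affine on no whole line. Either one change of coordinates splits the problem into $l$ scalar flow problems, or it is as hard as general linear programming. In the second case, bounded linear programs reduce to it with nearly linear size and polynomial loss of accuracy, on unweighted graphs of bounded degree. Directed synthesis is hard in this sense already for two scenarios. We prove a second dichotomy for integer flows with a rational polyhedral homogeneous cost of full-dimensional domain. It implies that undirected synthesis with integer capacities and two scenarios is APX-hard. Finally, Dantzig–Wolfe decomposition by scenarios can take $2^q$ iterations on networks with $O(q)$ arcs and scenarios, even when all columns are kept.

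**Key-Words:** supply and demand problem, network synthesis, scenarios, vector flows, method of potentials, linear programming, dichotomy, decomposition.

## 1 Introduction

The method of potentials solves a minimum-cost flow problem with spanning trees and node prices in place of a general simplex tableau. Kosorukov [1] carries it over to Gale's model of supply and demand, with a resource that can be spent on enlarging arc capacities. When the data depend on a finite list of scenarios, he proposes to use the network method as a subroutine of Dantzig–Wolfe decomposition. This raises a basic question. Does the problem with scenarios keep the computational advantages of a network problem?

The question concerns running time and structure, not polynomial solvability. Scalar flows on $m$ arcs with polynomially bounded integer data are computed in time $m^{1+o(1)}$ [2]. General linear programming is now reported to be strongly polynomial [3], but no almost linear algorithm is known for it.

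We answer the question for a class of costs that includes scenario synthesis, multicommodity flows and the transport of vectors under any norm. Within this class there is no intermediate case. A problem is a collection of scalar flow problems in disguise, or it contains all of linear programming (Theorem 1). The criterion is geometric: the edges of the cost functions must have linearly independent directions. Theorem 2 gives the corresponding criterion for integer flows with rational polyhedral homogeneous costs. Theorem 3 applies both results to the model of [1]. Theorem 4 is an unconditional exponential lower bound for the decomposition proposed there.

The closest earlier results concern individual problems. Itai [4] proved that two-commodity flow is polynomially equivalent to linear programming. Ding, Kyng and Zhang [5] gave a nearly linear reduction with polynomial loss of accuracy, for directed two-commodity flow with general capacities. De Loera and Onn [6] proved the universality of three-index transportation problems. Průša and Werner [7] gave nearly linear exact reductions to several relaxations, including that of three-dimensional matching. Our Statement 2 is a version of these normal forms with control of errors, and it uses the classical ring gadget [8]. The model for the easy case is Hu's change of coordinates for two undirected commodities [9]. The new contribution is the exact boundary between the two cases, with one reduction for everything on the hard side.

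Undirected synthesis with integer capacities was known to be NP-hard for three scenarios [10]; see also [11]. We know of no earlier hardness result for two. Nemirovski's example [12, Section 3.3.2] shows that Kelley's method, the dual form of Dantzig–Wolfe decomposition, can be exponentially slow on a non-polyhedral function when ties are broken badly. Theorem 4 has network subproblems and holds however ties are broken. Its inequalities resemble those of the cropped cube in [13].

## 2 Problem Formulation

Consider a directed graph with arc set $\Gamma$, $|\Gamma|=m$. Arc $j$ goes from $n_1(j)$ to $n_2(j)$. Write $\partial y(v)$ for inflow minus outflow at node $v$. The synthesis problem with $l$ scenarios is

$$\min\sum_{j\in\Gamma}x_j,\qquad \partial y^k=d^k,\qquad 0\le y_j^k\le b_j^k+a_j^kx_j,\qquad x\ge0,\qquad k=1,\dots,l. \tag{1}$$

Here $a_j^k,b_j^k\ge0$ and $\sum_v d_v^k=0$. In the undirected version the capacity constraint is $|y_j^k|\le b_j^k+a_j^kx_j$.

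In [1] the demands are fixed and the production capacities vary. Problem (1) is a special case of that model. Give node $v$ the demand $\hat d_v=\max(0,\max_kd_v^k)$ and a non-expandable production capacity $\hat d_v-d_v^k$. Total supply then equals total demand, so all production capacity is used.

Put $y_j=(y_j^1,\dots,y_j^l)$, and let $\varphi_j(y_j)$ be the least feasible value of $x_j$, or $+\infty$ if there is none. Then (1) becomes a *vector flow problem*

$$\min\sum_{j\in\Gamma}\varphi_j(y_j),\qquad \partial y=d,\qquad y_j\in\mathbb R^l. \tag{2}$$

We fix a family $\Phi$ of functions and study (2) with all $\varphi_j\in\Phi$.

*Definition 1.* A proper closed convex function $\varphi:\mathbb R^l\to\mathbb R\cup\{+\infty\}$ is *admissible* if it is polyhedral or positively homogeneous, and its graph contains no line.

The last condition says that the domain of the conjugate function $\varphi^*$ has interior points [14, Corollary 13.4.2].

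*Definition 2.* The family $\Phi$ is *separable* if there is one basis of $\mathbb R^l$ in whose coordinates every $\varphi\in\Phi$ is a sum of functions of one variable.

We compare (2) with the general system

$$Hu=h,\qquad 0\le u\le1,\qquad u\in\mathbb R^n, \tag{3}$$

where $H$ and $h$ are integral. A rational linear program with bounded variables takes this form after adding slacks, rescaling and fixing a target value. Let $N$ be the total number of rows, columns and nonzero entries of $H$. Let $X\ge1$ bound the absolute values of the data, and put $M=N\log_2(2X)$. Constants in $O(\cdot)$ may depend on $\Phi$.

*Theorem 1.* Let $\Phi$ be a family of admissible functions on $\mathbb R^l$.

(a) If $\Phi$ is separable, every instance of (2) splits into $l$ scalar flow problems with convex piecewise linear costs.

(b) If $\Phi$ is not separable, system (3) can be converted in $O(M)$ steps into an instance of (2) and a number $V$ with the following properties.

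1. The graph has $O(M)$ arcs and degrees at most $\max(4,l+1)$. The demands sum to zero and belong to a finite set depending only on $\Phi$.
2. Every flow costs at least $V$. The flows of cost $V$ are in affine bijection with the solutions of (3).
3. Let $0<\varepsilon\le1$. From any $y$ with
$$\sum_v|\partial y(v)-d_v|\le\varepsilon,\qquad \sum_j\varphi_j(y_j)\le V+\varepsilon \tag{4}$$
one obtains in $O(M)$ steps a vector $u\in[0,1]^n$ with $\|Hu-h\|_\infty=O(M^3X\sqrt\varepsilon)$.

The reduction uses finitely many constants determined by $\Phi$. They are rational when the functions are rational polyhedral. Otherwise, steps are counted in real arithmetic. Part (a) remains true when arc costs are multiplied by arbitrary positive lengths, while part (b) needs no lengths.

## 3 Problem Solution

For $z$ in the domain of $\varphi^*$, define the *reduced cost*

$$g(y)=\varphi(y)-\langle z,y\rangle+\varphi^*(z)\ge0.$$

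Its zero set $F$ is the subdifferential of $\varphi^*$ at $z$. By complementary slackness, $F$ is the set of flows allowed on an arc whose potential difference is $z$.

*Definition 3.* The set $F$ is an *edge* of $\varphi$ if it is a nondegenerate segment or a half-line, and for some constant $c$

$$\operatorname{dist}(y,F)^2\le c\,(1+|y|)\,g(y)\qquad\text{for all }y. \tag{5}$$

For polyhedral $\varphi$, inequality (5) is automatic. Indeed, $\operatorname{dist}(y,F)=O(g(y))$ by Hoffman's error bound [15], and $\operatorname{dist}(y,F)=O(1+|y|)$.

*Statement 1.* A family of admissible functions is separable if and only if the distinct lines through the origin parallel to the edges of its members are linearly independent.

*Proof.* If the family is separable, each zero set $F$ is a product of intervals in the separating coordinates. Hence every edge is parallel to a coordinate axis.

Conversely, choose coordinates in which all edges are parallel to axes. Take $\varphi\in\Phi$, and let $K$ be the domain of $\varphi^*$.

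Suppose first that $\varphi$ is polyhedral. Divide $K$ into the maximal cells on which $\varphi^*$ is affine, and take a generic point $z$ of a facet of a cell. If the facet lies on the boundary of $K$, the subdifferential at $z$ is a half-line. Otherwise it is the segment joining the two adjacent gradients. In both cases it is an edge perpendicular to the facet. Thus every facet lies in a hyperplane $z_k=\text{const}$.

It follows that $K$ is a product of intervals, cut by such hyperplanes into boxes on which $\varphi^*$ is affine. By continuity, crossing a hyperplane $z_k=\text{const}$ changes only the $k$-th component of the gradient. So that component depends only on $z_k$. Hence $\varphi^*$ is a sum of functions of one variable, and so is $\varphi=\varphi^{**}$.

Suppose now that $\varphi$ is positively homogeneous, so that it is the support function of the closed convex set $K$. Take a closed ball $B_0$ in the interior of $K$ and a point $w\notin K$. Let $\tau$ be the largest number in $[0,1]$ for which the ball $B=(1-\tau)B_0+\tau w$ lies in $K$. Then $0<\tau<1$, and $B$ touches the boundary of $K$ at some point $z$.

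Let $\rho$ be the radius of $B$ and $\nu$ its outer unit normal at $z$. A hyperplane supporting $K$ at $z$ also supports $B$, so $g(\nu)=0$. Since $B\subseteq K$,

$$g(y)\ge\rho\,(|y|-\langle\nu,y\rangle).$$

Together with $\big|y-|y|\nu\big|^2=2|y|(|y|-\langle\nu,y\rangle)$, this shows that $\mathbb R_+\nu$ is an edge. Thus $\nu$ is parallel to an axis. Furthermore,

$$\varphi(\nu)=(1-\tau)\max_{z'\in B_0}\langle\nu,z'\rangle+\tau\langle\nu,w\rangle ,$$

and the maximum is smaller than $\varphi(\nu)$. Hence $\langle\nu,w\rangle>\varphi(\nu)$. Every point outside $K$ is therefore cut off by a bound on one coordinate. So $K$ is a product of intervals, and its support function is a sum of functions of one variable. ∎

*Definition 4.* A *three-index system* has the form

$$\sum_{e\in E}t_e=\beta_E\quad\text{for all equations }E,\qquad t\ge0, \tag{6}$$

where the equations are divided into three classes and every unknown occurs in exactly one equation of each class.

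*Statement 2.* System (3) can be converted in $O(M)$ steps into a three-index system with $O(M)$ unknowns, $|E|\le4$ and $\beta_E\in\{0,1,2\}$. The three classes have equal sums of right-hand sides. The solutions satisfy $t\le1$ and are in affine bijection with the solutions of (3). Any $t\ge0$ that violates each equation by at most $\eta$ yields $u\in[0,1]^n$ with $\|Hu-h\|_\infty=O(M^3X\eta)$.

*Proof.* We first rewrite (3) with variables in $[0,1]$ and conditions of two kinds:

$$w=(v+v')/2,\qquad\qquad v=\gamma\in\{0,1\}.$$

Introduce two variables fixed at 0 and 1, and regard the right-hand side of a row as a multiple of the second. Move terms so that both sides of the row have nonnegative coefficients. Let $2^\kappa$ be the least power of two exceeding the sum of these coefficients.

Expand the coefficients in binary. Each side becomes a sum of terms $2^iv$ with $0\le i<\kappa$. For $i=0,\dots,\kappa-1$ in turn, pair the terms of level $i$, adding a term with the variable 0 if their number is odd. Replace each pair $2^iv+2^iv'$ by $2^{i+1}w$, where $w=(v+v')/2$ is a new variable.

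If the coefficients of a side sum to $S>0$, then $\lceil S/2^\kappa\rceil=1$ term remains. For an empty side use the variable 0. Equate the two remaining variables $w,w'$ by the condition $w=(w'+w')/2$. The number of new variables for a side is at most $\kappa$ plus its number of nonzero binary digits. The total over all rows is $O(M)$. Each new variable is an affine function of $u$ with values in $[0,1]$. If some $u_i$ occurs in no condition, add $u_i=(u_i+u_i)/2$.

Next, regard an averaging condition as having four occurrences of variables: one of $v$, one of $v'$ and two of $w$. A condition $v=\gamma$ has one occurrence. Give each occurrence $o$ two unknowns $t_o,\bar t_o\ge0$. Order the occurrences of each variable cyclically, and let $o^+$ follow $o$. The first two classes of equations are

$$t_o+\bar t_o=1,\qquad\qquad \bar t_o+t_{o^+}=1 .$$

They say that all $t_o$ belonging to one variable have a common value in $[0,1]$.

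The third class contains two equations for each condition. For an average with occurrences $1,2,3,4$, they are

$$t_1+t_2+\bar t_3+\bar t_4=2,\qquad \bar t_1+\bar t_2+t_3+t_4=2 .$$

For $v=\gamma$, they are $t_o=\gamma$ and $\bar t_o=1-\gamma$. This is a three-index system with the required bijection. In each class the right-hand sides sum to the number of occurrences.

Finally, suppose that all equations hold within $\eta$. Assign to each variable the value $\min(1,t_o)$ at its first occurrence. All conditions then hold within $O(M\eta)$. Averaging does not amplify errors, and each side of a row has depth at most $\kappa$. The error in the row is therefore $O(2^\kappa(\kappa+1) M\eta)=O(M^3X\eta)$. ∎

We now turn a three-index system into a network. Suppose that $r\ge3$ *types* of arcs are given. Type $i$ consists of a function $\varphi_{(i)}\in\Phi$, a vector $z_i$ with reduced cost $g_i$ and zero set $F_i$, two vectors $p_i,\nu_i$, and a sign $\sigma_i$. We require

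$$\sum_{i=1}^r\sigma_i\nu_i=0. \tag{7}$$

Types 1 and 2 are assigned to the first and second class of equations. All other types are assigned to the third class.

The network has a node $e$ for every unknown. It has a node $(E,i)$ for every type $i$ and every equation $E$ in the class assigned to $i$. For $e\in E$, join $e$ and $(E,i)$ by an arc with cost $\varphi_{(i)}$, and denote its flow by $y_{e,i}$. The arc leaves $e$ if $\sigma_i=1$ and enters $e$ if $\sigma_i=-1$. The demands are

$$d_e=-\sum_i\sigma_ip_i,\qquad d_{(E,i)}=\sigma_i\big(|E|\,p_i+\beta_E\nu_i\big).$$

By (7), they sum to zero when the three classes have equal sums of right-hand sides. The balance equations read

$$\sum_i\sigma_i(y_{e,i}-p_i)=0,\qquad\qquad \sum_{e\in E}(y_{e,i}-p_i)=\beta_E\nu_i. \tag{8}$$

Take the potentials $\lambda_e=0$ and $\lambda_{(E,i)}=\sigma_iz_i$. Every arc of type $i$ then has potential difference $z_i$. Put

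$$V=\sum_v\langle\lambda_v,d_v\rangle-\sum_{e,i}\varphi_{(i)}^*(z_i).$$

Summation by parts gives, for every $y$,

$$\sum_j\varphi_j(y_j)=V+\sum_{e,i}g_i(y_{e,i})+\sum_v\langle\lambda_v,\partial y(v)-d_v\rangle. \tag{9}$$

*Proof of Theorem 1.* (a) In the separating coordinates, both the objective and the balance equations split. A closed convex function of one variable that is polyhedral or positively homogeneous is piecewise linear.

(b) By Statement 1, there are edges $F_1,\dots,F_r$ whose directions are pairwise nonparallel and form a minimal dependent set. Thus $3\le r\le l+1$. Let $p_i$ be an endpoint of $F_i$, and let $\nu_i$ point from $p_i$ along $F_i$. Choose the lengths of the $\nu_i$ and the signs $\sigma_i$ so that (7) holds. Then shrink all $\nu_i$ by a common factor so that $p_i+\nu_i\in F_i$. By minimality, the only linear relations among the vectors $\sigma_i\nu_i$ are the multiples of (7).

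Build the network for the system of Statement 2. Property 1 is immediate.

By (9), every flow costs at least $V$, with equality exactly when $y_{e,i}\in F_i$ for all $e,i$. In that case $y_{e,i}=p_i+t_{e,i}\nu_i$ with $t_{e,i}\ge0$. The first equation of (8) says that $t_{e,i}$ has a value $t_e$ independent of $i$. The second says that $t$ solves (6). Conversely, a solution of (6) has $t\le1$, so it defines a flow of cost $V$. This proves property 2.

Assume (4). By (9), each $g_i(y_{e,i})$ is $O(\varepsilon)$. Let $p_i+t_{e,i}\nu_i$ be the point of $F_i$ nearest to $y_{e,i}$. By (5), its distance from $y_{e,i}$ is $O\big(\sqrt{\varepsilon(1+|y_{e,i}|)}\big)$.

Let $Y$ be the largest norm of a flow at a given node $(E,i)$. This node has at most four arcs, and all $t_{e,i}$ are nonnegative. The second equation of (8) holds within $\varepsilon$, so it gives $t_{e,i}=O(\sqrt{1+Y})$. Hence $Y=O(\sqrt{1+Y})$, that is, $Y=O(1)$. All the distances above are therefore $O(\sqrt\varepsilon)$.

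The first equation of (8) now gives $t_{e,i}=t_{e,1}+O(\sqrt\varepsilon)$. The second shows that $(t_{e,1})_e$ satisfies each equation of (6) within $O(\sqrt\varepsilon)$. Statement 2 gives property 3. ∎

*Corollary 1.* Let $\Phi$ be a non-separable family of admissible functions.

1. Suppose that (4) can be achieved in time $m^\alpha\log^{O(1)}(m/\varepsilon)$, with $\alpha\ge1$, whenever the optimum of (2) is $V$. Then every feasible system (3) can be solved within error $\delta<1$ in time $M^\alpha\log^{O(1)}(MX/\delta)$.
2. Every nonempty rational polytope is affinely equivalent to the set of optimal flows of an instance of (2).
3. If the functions are rational polyhedral, the unique optimal flow can have denominators $2^{\Omega(m)}$ although the demands come from a fixed finite set. For such demands, deciding whether the optimum equals a given number is P-hard.

*Proof.* Parts 1 and 2 follow directly from Theorem 1. For the denominators, take the system $2^qu=1$, for which $M=O(q)$.

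For P-hardness, encode a Boolean circuit in (3). Negation is $w+u=1$. Conjunction is $w+s_1=u$, $w+s_2=u'$, $u+u'-w+s_3=1$. Fix the inputs and require the output to be 1. All rows have bounded size, so the reduction runs in logarithmic space. ∎

In contrast, let $\Phi$ be finite, rational polyhedral and separable, and let the demands be polynomially bounded integers. Then optimal flows can be chosen with bounded denominators. They are found in time $m^{1+o(1)}$ [2], and also in randomized NC [16].

Statement 1 makes the criterion easy to apply.

- A norm is separable only if it is the $\ell_1$ norm in some basis. In particular, transporting planar vectors at Euclidean cost falls under Theorem 1(b).
- Multicommodity flow with unit capacities, and any number of sources and sinks per commodity, corresponds to the indicator function of a simplex (directed case) or a cross-polytope (undirected case). A triangular face gives three dependent edges. So Theorem 1(b) applies from two directed or three undirected commodities on.

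For integer flows, the boundary lies elsewhere.

*Theorem 2.* Let $\varphi$ be admissible, rational polyhedral and positively homogeneous, with full-dimensional domain. Consider (2) with all $\varphi_j=\varphi$ and with demands and flows in $\mathbb Z^l$.

(a) If $\varphi$ is separable in a basis of the lattice $\mathbb Z^l$, the problem is solvable in polynomial time.

(b) Otherwise, for some $\varepsilon>0$, it is NP-hard to distinguish instances with an integer flow of a given cost $V$ from those in which every integer flow costs more than $V+\varepsilon m$. This holds with bounded degrees, bounded demands and $V=O(m)$.

Part (b) rests on the following choice of types.

*Statement 3.* In case (b) there are $r\ge3$ types satisfying (7), with rational $z_i$, pointed cones $F_i$, $p_i=0$ and nonzero integer vectors $\nu_i\in F_i$, that have the following property. If integer vectors $y_i$ satisfy

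$$y_i\in F_i,\qquad \nu_i-y_i\in F_i,\qquad \sum_i\sigma_iy_i=0,$$

then either all $y_i=0$ or all $y_i=\nu_i$.

*Proof.* Suppose that $\varphi$ is not separable. Take a minimal dependent set of edges as before. They are rational rays, with primitive integer generators $f_i$. Put $\nu_i=\alpha_if_i$, where the positive integers $\alpha_i$ have greatest common divisor 1 and are chosen, together with the signs, to satisfy (7). The hypotheses force $y_i=t\nu_i$ with a common $t\in[0,1]$. All $t\alpha_i$ are integers, so $t\in\{0,1\}$.

Now suppose that $\varphi(\sum_ks_kf_k)=\sum_k\psi_k(s_k)$ in some basis $f_1,\dots,f_l$. Each $\psi_k$ is the support function of an interval with interior points. Since the domain of $\varphi$ is full-dimensional, we may change the signs of the $f_k$ so that each interval has a finite right endpoint.

For $S\subseteq\{1,\dots,l\}$, take $\langle z,f_k\rangle$ at this endpoint when $k\in S$, and inside the interval otherwise. The zero set is then the cone $F_S$ generated by the $f_k$ with $k\in S$. In particular, the rays $\mathbb R_+f_k$ are edges. We may therefore take the $f_k$ to be primitive integer vectors and $z$ to be rational. By assumption, the $f_k$ do not form a lattice basis.

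Choose an inclusion-minimal set $S$ for which the span of $\{f_k:k\in S\}$ contains an integer vector with a non-integer coefficient. By primitivity, $|S|\ge2$. By minimality, an integer vector in this span with one integer coefficient has all its coefficients integral.

Fix $k_0\in S$. The coefficients of $f_{k_0}$ in the integer vectors of the span form a group $\frac1q\mathbb Z$ with $q\ge2$. Hence there is an integer vector

$$w=\sum_{k\in S}s_kf_k,\qquad s_{k_0}=1/q,\qquad 0<s_k<1 .$$

The vector $qw$ has an integer coefficient, so $qw=\sum_{k\in S}\alpha_kf_k$ with positive integers $\alpha_k$.

Suppose that $w$ is a sum of two integer vectors of $F_S$. One of them has coefficient zero at $f_{k_0}$. All its coefficients are then integers in $[0,1)$, so it is zero.

Take $q$ types with cone $F_S$, vector $w$ and sign $+1$. For each $k\in S$, take one type with cone $F_{\{k\}}$, vector $\alpha_kf_k$ and sign $-1$. Then (7) holds. Under the hypotheses of the statement, each of the first $q$ vectors $y_i$ is $0$ or $w$. Their sum equals the sum of the remaining vectors, which has integer coefficients. So none or all of the first $q$ equal $w$, and this determines the remaining vectors as claimed. ∎

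*Proof of Theorem 2.* In case (a), the problem splits into scalar flow problems with integer demands and a single breakpoint at zero. These have integer optimal solutions whenever they have optimal solutions.

For (b) we use Petrank's theorem [17]. There are constants $B$ and $\varepsilon_0>0$ for which the following is NP-hard. One is given a three-dimensional matching instance with $n$ elements in each class, each element lying in at least one and at most $B$ triples. One must distinguish the existence of a perfect matching from the case in which every matching has at most $(1-\varepsilon_0)n$ triples.

Regard the instance as a system (6), with triples as unknowns, elements as equations and $\beta_E=1$. Build the network with the types of Statement 3. It has $m\le rBn$ arcs. A perfect matching $t$ gives the integer flow $y_{e,i}=t_e\nu_i$, of cost $V$.

Conversely, take an integer flow of cost at most $V+\varepsilon m$. The functions $g_i$ are rational polyhedral, so their positive values at integer points are at least some $\gamma>0$. Call an arc *bad* if its flow lies outside its cone. By (9), at most $\varepsilon m/\gamma$ arcs are bad. Call a triple *clean* if none of its $r$ neighbouring nodes meets a bad arc.

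For a clean triple $e$, the second equation of (8) gives $\nu_i-y_{e,i}\in F_i$. By Statement 3, either all its flows vanish or all equal $\nu_i$. In the second case call $e$ *active*. Since the cones are pointed, two active triples cannot share an element. An element of the first class whose triples are all clean lies in an active triple.

Each bad arc makes at most $B$ triples unclean. The active triples therefore form a matching of size at least $n-B\varepsilon m/\gamma$. This exceeds $(1-\varepsilon_0)n$ when $\varepsilon<\varepsilon_0\gamma/(rB^2)$. ∎

## 4 The problem with undefined factors

We return to problem (1). Call a class of instances *LP-hard* if the conclusions of Theorem 1(b) hold for it.

*Theorem 3.*

1. The directed problem with $a_j^k=1$ and $b_j^k=0$ is LP-hard for every $l\ge2$.
2. The undirected problem with $a_j^k=a_j>0$ and $b_j^k=0$ splits into scalar flow problems for $l\le2$. It is LP-hard for every $l\ge3$, even with $a_j=1$.
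3. The undirected problem with $l=2$ is LP-hard if $a_j^k=b_j^k=1$. It is also LP-hard if $b_j^k=0$ and two non-proportional positive vectors $(a_j^1,a_j^2)$ are allowed.
4. Let $a_j^k=1$ and $b_j^k=0$, and let the demands and $x$ be integral. For every $l\ge2$, both the directed and the undirected problem are NP-hard to approximate within some factor greater than 1.

*Proof.* Let $e_1,e_2$ be the first two unit vectors.

In part 1, $\varphi(y)=\max_ky^k$ on $\mathbb R^l_+$. Take $z$ with first two coordinates $(1,-1)$, $(-1,1)$ or $(\frac12,\frac12)$, and all other coordinates $-1$. The corresponding edges have directions $e_1$, $e_2$ and $e_1+e_2$, which are dependent.

In part 2, the costs are multiples of $\|y\|_\infty$. For $l=2$,

$$\|y\|_\infty=\tfrac12|y^1+y^2|+\tfrac12|y^1-y^2| .$$

For $l\ge3$, the edges are the rays through the sign vectors. They lie on $2^{l-1}>l$ lines.

In the first case of part 3, $\varphi(y)=\max(0,\|y\|_\infty-1)$. The choices $z=(\frac12,0)$, $(0,\frac12)$ and $(\frac12,\frac12)$ give edges with directions $e_2$, $e_1$ and $e_1+e_2$. In the second case, the directions $(a_j^1,\pm a_j^2)$ give four lines in the plane.

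In part 4, the flow of each scenario can be chosen integral once $x$ is integral. So the problem is the one in Theorem 2. The only separable case is the undirected one with $l=2$. There a separating basis must be parallel to $(1,1)$ and $(1,-1)$, and these primitive vectors have determinant $-2$. Hence Theorem 2(b) applies in every case. Since $V=O(m)$, the additive gap is also a relative gap. ∎

Part 1 shows that the model of [1] is LP-hard with two scenarios even when only the production capacities are uncertain.

We next examine the decomposition of [1, Section 4]. It is applied to the dual of (1), with one block for each scenario. Let $\rho_k(x)$ be the least total amount of additional resource $x'\ge0$ for which scenario $k$ is feasible with $x+x'$. The subproblem of block $k$ is the dual of the linear program defining $\rho_k(x)$. Thus every column of that block is an affine function $L\le\rho_k$ on $\mathbb R^\Gamma$, and a column optimal at prices $x$ satisfies $L(x)=\rho_k(x)$.

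We use the standard master problem with one convexity row for each block. Its dual, which supplies the prices, is

$$\min\ \sum_jx_j+\sum_k\theta_k,\qquad x\ge0,\qquad \theta_k\ge L(x)\ \text{ for all stored columns }L\text{ of block }k. \tag{10}$$

Initially each block has only the zero column. An iteration solves (10) and adds an optimal column for every $k$ with $\rho_k(x)>\theta_k$. No column is discarded. The method stops when nothing is added.

*Theorem 4.* For every $q\ge2$ there is an instance of (1) with one source, one consumer, $O(q)$ arcs, $4q+1$ scenarios and rational data of $O(q)$ bits each, on which this method makes at least $2^q$ iterations. The bound holds for every choice of optimal solutions in the master problem and the subproblems.

*Proof.* Put $T=4q+2$ and $C=7^{q+1}$. In every scenario, $T$ units must reach the consumer. There are $3q+1$ expandable arcs, with variables $u_i,\bar u_i,w_i$ for $1\le i\le q$, and $s$. A unit of $\bar u_i$ costs $2C-7^i$, and a unit of any other variable costs $C$. Rescaling the variables gives the objective of (1).

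These arcs have pairwise disjoint ends. Each scenario wires some of them into a network by its own non-expandable connecting arcs. A connecting arc has capacity $T$ in its own scenario and zero in the others. An expandable arc not used by scenario $k$ has $a_j^k=b_j^k=0$.

*The linking scenarios.* For each $i$, two identical scenarios put the arcs $u_i$ and $\bar u_i$ in parallel, with capacities $1+(T-2)u_i$ and $1+(T-2)\bar u_i$. Two more do the same for $w_i$ and $\bar u_i$. Their functions $\rho_k$ are

$$C(1-u_i-\bar u_i)^+\qquad\text{and}\qquad C(1-w_i-\bar u_i)^+ .$$

*The counting scenario.* This scenario has index 0. Put $r_i=3q+1-i$, so that $T/2\le r_i<T$. Give arc $w_i$ the capacity $2i+r_iw_i$. For $i\ge2$, give arcs $u_i$ and $\bar u_i$ the capacities $1+Tu_i$ and $1+T\bar u_i$.

Let $G_1$ be the arc $w_1$. To form $G_i$, put the two-arc path $u_i,\bar u_i$ in parallel with $G_{i-1}$, and put $w_i$ in series with the result. In series with $G_q$, place the parallel arcs $u_1,\bar u_1$, with capacities $1+(T-3)u_1$ and $1+(T-3)\bar u_1$. Finally, join the source directly to the consumer by the arc $s$, with capacity $1+Ts$.

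The *deficit* of a cut is $T$ minus its capacity. One minimal cut has deficit

$$(T-3)(1-u_1-\bar u_1)-Ts. \tag{11}$$

Every other minimal cut without connecting arcs is given by a level $i$ and a pattern $\pi\in\{0,1\}^{\{i+1,\dots,q\}}$. Its deficit is

$$r_i(1-w_i)-T\sum_{h>i}\ell_h-Ts,\qquad \ell_h=\begin{cases}u_h,&\pi_h=0,\\ \bar u_h,&\pi_h=1.\end{cases} \tag{12}$$

A unit of capacity costs at least $C/T$ on every arc. It costs exactly $C/T$ on the arc $s$, which lies in every cut. So $\rho_0$ equals $C/T$ times the positive part of the largest deficit.

Every expandable arc used by a scenario has positive initial capacity. The formulas for the $\rho_k$ therefore hold in a full neighbourhood of each $x\ge0$. Where $\rho_k$ is locally affine, the function $L$ returned by the subproblem is uniquely determined.

*The iterations.* The first iteration has $x=0$. It stores the nonzero affine piece of every linking scenario. Since $T-3>r_1$, it also stores the column given by (11).

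For $\xi\in\{0,1\}^q$, let $x(\xi)$ be the point with $u=w=\xi$, $\bar u=1-\xi$ and all other variables zero. At this point the linking scenarios are feasible and (11) vanishes. The deficit (12) is positive exactly when $\xi_i=0$ and $\pi$ agrees with $\xi$ above $i$. It then equals $r_i$. So, unless all $\xi_i=1$, the largest deficit is attained uniquely, at the lowest zero digit of $\xi$.

We prove by induction on $t=0,\dots,2^q-1$ that iteration $t+2$ has the unique solution $x=x(\xi)$, $\theta=0$, where $t=\sum_i2^{i-1}\xi_i$. By induction, the stored columns of the form (12) come from the numbers $t'<t$. The level of such a column is the lowest zero digit of $t'$, and its pattern consists of the higher digits of $t'$. Two facts follow.

- No stored column is positive at $x(\xi)$. Otherwise $\xi$ would have a zero at its level and the same higher digits as $t'$. All lower digits of $t'$ are 1, so this would give $t'\ge t$.
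- If $\xi_i=1$, the column with level $i$ and pattern $(\xi_h)_{h>i}$ is stored. It comes from the number with these higher digits, digit $i$ equal to 0, and all lower digits equal to 1.

Thus $(x(\xi),0)$ is feasible in (10). Take any feasible point of (10), and put

$$\zeta_i=(1-\bar u_i)^+,\qquad \Delta_i=|\zeta_i-\xi_i|,$$

$$U=s+\theta_0/C+\sum_i\big(|u_i-\zeta_i|+|w_i-\zeta_i|+(\bar u_i-1)^+\big).$$

Each linking scenario occurs twice, and $Cu_i+2C(\zeta_i-u_i)^+=C\zeta_i+C|u_i-\zeta_i|$. The same identity holds for $w_i$. So the objective is at least

$$\sum_i(2C-7^i)+\sum_i7^i\zeta_i+CU ,$$

with equality at $(x(\xi),0)$. Put $\xi_{q+1}=0$ and $\Delta_{q+1}=U$. The objective then exceeds its value at $(x(\xi),0)$ by at least

$$\sum_{h:\,\xi_h=0}7^h\Delta_h-\sum_{i:\,\xi_i=1}7^i\Delta_i. \tag{13}$$

For $\xi_i=1$, the stored column of level $i$ and the inequality $r_i/T\ge\frac12$ give

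$$\Delta_i\le2\sum_{h=i+1}^{q+1}\Delta_h. \tag{14}$$

Downward induction on $i$ now yields

$$\sum_{h\ge i}\Delta_h\le\sum_{h\ge i,\ \xi_h=0}3^{h-i}\Delta_h .$$

Consequently,

$$\sum_{i:\,\xi_i=1}7^i\Delta_i\le\sum_{h:\,\xi_h=0}\Delta_h\sum_{i<h}2\cdot7^i\,3^{h-i-1}\le\frac12\sum_{h:\,\xi_h=0}7^h\Delta_h .$$

So (13) is nonnegative. It vanishes only if $\Delta_h=0$ whenever $\xi_h=0$, and then (14) gives $\Delta=0$ and $U=0$. The variables of the connecting arcs and the remaining $\theta_k$ only add to the objective, so they vanish at an optimum. Hence $(x(\xi),0)$ is the unique optimum, which completes the induction.

For $t<2^q-1$ we have $\rho_0(x(\xi))>0$, so the method continues. It makes $2^q+1$ iterations in all. ∎

## 5 Conclusion

For admissible costs, a vector flow problem either separates into scalar problems, to which the method of potentials applies, or represents every bounded linear program at nearly linear size. Directed synthesis crosses this boundary at two scenarios. Undirected synthesis without initial capacities and with scenario-independent efficiencies crosses it at three. With integer capacities, two scenarios are already APX-hard in both versions. Decomposition by scenarios has an exponential worst case even though each subproblem is a single flow problem.

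The results have three limits. Theorem 1 compares problems with linear programming and gives no unconditional lower bound on running time. It does not extend to all convex costs in the form stated, unless sparse linear programming is itself solvable in almost linear time, since some smooth non-separable costs admit almost linear algorithms [18]. Theorem 4 uses a growing number of scenarios, and we do not know whether two suffice.
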